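# Optimal Use of Class Diversity Requires Improper Pre-training

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the $O(1/(\tilde\nu\sqrt n))$ transfer rate of Zhao, Chen and Du (2023) can be improved. Here $n$ is the number of pre-training examples and $\tilde\nu$ measures the diversity of the classes in the last layer. The answer depends on what pre-training may output. If it must return an encoder from the given class, as empirical risk minimization does with any regularizer, then the rate cannot be improved. If it may return any encoder with the same output dimension, then the optimal rate is $1/\sqrt{\tilde\nu n}$, up to logarithmic factors. Our bounds are explicit in the number of classes and the Gaussian complexity, with universal constants. Even for maximally diverse classes, the two sample complexities differ by about the embedding dimension. The proofs use two undetectable ways of erasing features, and an aggregation rule in which each expert predicts a single contrast of the logits.

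## 1 INTRODUCTION

Multi-class pre-training fits an encoder $h$ and a linear last layer to a classification problem with $k$ classes, such as predicting a masked word. The last layer is then discarded, and the $r$-dimensional encoder is reused on downstream tasks.

Zhao et al. (2023) explained the success of this procedure by the *diversity of classes*, the least eigenvalue $\tilde\nu$ of the Gram matrix of the last layer. Write $\mu$ for the diversity per class, which is $\tilde\nu/k$ for a centered layer. Suppose the encoder class $\mathcal H$ has Gaussian complexity $\Gamma/\sqrt n$, and that this dominates the cost of the last layer. The pre-training term in their bound is then $\widetilde O(\Gamma/(\mu\sqrt n))$.

Their proof bounds the pre-training risk and divides by the diversity, as is standard in multi-task theory. This division is expensive. Class vectors of norm at most one always have $\mu\le1/r$, and $r$ is in the hundreds or thousands. We ask whether the factor $1/\mu$ comes from the analysis, from the algorithm, or from the problem. Our contributions are as follows.

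First, we show that no better analysis or regularizer can remove it. Call a learner *proper* if its encoder belongs to $\mathcal H$. Every proper learner has worst-case transfer error $\Omega(\min\{1,\Gamma/(\mu\sqrt n)\})$, even with unlimited downstream data and an arbitrary nonlinear downstream predictor. This is tight up to a universal constant.

Second, we show that the problem itself is easier. For every class $\mathcal H$, we construct an improper $r$-dimensional encoder with transfer error $\widetilde O(\Gamma/\sqrt{\mu n})$, and we prove a matching lower bound for all learners. To reach error $\varepsilon$, the worst-case sample sizes are therefore

$$
n\asymp\frac{\Gamma^2}{\mu^2\varepsilon^2}\quad\text{(proper)},\qquad
n=\widetilde\Theta\Big(\frac{\Gamma^2}{\mu\varepsilon^2}\Big)\quad\text{(unrestricted)}.
$$

The improper learner need not know $\mu$, and it needs no condition on the covariance of the features. It is not computationally efficient.

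**Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results and proves the aggregation lemma. Section 5 lists open questions. The remaining proofs are in Appendix A.

## 2 RELATED WORK

The closest result is Theorem 4.4 of Zhao et al. (2023), which extends the task-diversity framework of Tripuraneni et al. (2020) to one multi-class task. Xu and Tewari (2021) study that framework with nonlinear last layers. Watkins et al. (2023) obtain faster rates when the optimal loss is small. These general bounds all concern empirical risk minimization (ERM), and all pay the inverse diversity.

More is known for special classes. Du et al. (2021) prove parametric rates, as well as $n^{-1/2}$ rates for norm-regularized linear maps and two-layer networks. Tripuraneni et al. (2021) and Niu et al. (2024) prove lower bounds for a shared linear subspace. Their bounds contain a square root of the diversity, but they concern a subspace angle, whose square governs the risk. Our square root appears in the risk itself, and our upper bound holds for arbitrary encoder classes. We know of no earlier separation of proper and improper pre-training in terms of diversity.

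Improper learning is known to help in model aggregation (Juditsky et al., 2008), multiclass PAC learning (Daniely and Shalev-Shwartz, 2014) and logistic regression (Foster et al., 2018). Those results concern the task being trained on, whereas our gap arises in transfer. Zhang and Bottou (2023) observed empirically that combining several trained encoders improves transfer.

We borrow several techniques. Lemma 4.7 is a variant of defensive forecasting with a separate loss for each expert (Chernov and Vovk, 2009). Its quadratic update is in the spirit of Catoni (2012). Removing first-order bias with a pilot estimate is a classical device; see Foster and Syrgkanis (2023). Theorem 4.2 applies the $\chi^2$ mixture method (Ingster and Suslina, 2003) to a new construction. Theorem 4.5 adapts the usual Fano argument for sparse regression (Raskutti et al., 2011).

## 3 PRELIMINARIES

### 3.1 Notations and Setup

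**Notations.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the standard basis, and $\sigma(t)=1/(1+e^{-t})$. For vectors indexed by classes, put

$$
\langle a,b\rangle=\frac1k\sum_{s=1}^k a_sb_s,\qquad \|a\|_{\rm av}^2=\langle a,a\rangle .
$$

A *contrast* is a vector in $\mathbb R^k$ whose entries sum to zero. We assume that the suprema and selections below are measurable.

**Problem setup.** The learner knows a class $\mathcal H$ of maps from $\mathcal X$ to the unit ball of $\mathbb R^r$. Inputs for both tasks have an unknown distribution $P$.

**Assumption 3.1 (Realizable logistic data).** There are $h\in\mathcal H$ and vectors $\alpha_1,\dots,\alpha_k$ in the unit ball such that the $n$ i.i.d. pre-training examples satisfy

$$
\Pr(y=s\mid x)\propto\exp(\alpha_s^\top h(x)).
$$

A downstream task is a vector $w$ with $\|w\|\le1$. Its binary labels satisfy $\Pr(y=1\mid x)=\sigma(w^\top h(x))$.

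Zhao et al. also bound the Euclidean norm of the whole logit vector by a constant. This is automatic for bounded $k$. For large $k$ it forces $\tilde\nu\|h(x)\|^2=O(1)$, so we do not impose it.

### 3.2 Transfer Error and Diversity

The excess cross-entropy of a logit function $f$ on task $w$ is

$$
\mathcal R_w(f)=\mathbb E_x\,\mathrm{KL}\big(\mathrm{Ber}(\sigma(w^\top h(x)))\,\big\|\,\mathrm{Ber}(\sigma(f(x)))\big).
$$

**Definition 3.2.** The transfer errors of an encoder $\hat h$ are

$$
d_w(\hat h)=\inf_b\mathcal R_w(b^\top\hat h),\qquad d(\hat h)=\sup_{\|w\|\le1}d_w(\hat h).
$$

Thus $d$ is the worst-case representation difference of Zhao et al., with an unconstrained linear predictor. Taking $b=0$ shows that $d\le1/8$.

**Assumption 3.3 (Class diversity).** With $\bar\alpha=\frac1k\sum_s\alpha_s$, there is $\mu>0$ such that

$$
A:=\frac1k\sum_{s=1}^k(\alpha_s-\bar\alpha)(\alpha_s-\bar\alpha)^\top\succeq\mu I .
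$$

This implies $r<k$ and $\mu\le1/r$. Zhao et al. use class $k$ as a reference, so their parameter is

$$
\tilde\nu=\lambda_{\min}\Big(\sum_s(\alpha_s-\alpha_k)(\alpha_s-\alpha_k)^\top\Big)\ge k\lambda_{\min}(A),
$$

with equality when $\alpha_k=\bar\alpha$. Centering removes the dependence on the choice of reference class. Our lower-bound instances have $k\mu\le\tilde\nu\le4k\mu$, so they apply to either definition.

### 3.3 Model Complexities

For independent $g_i\sim\mathcal N(0,I_r)$ and $x_i\sim P$, let

$$
\hat G_n(\mathcal H)=\mathbb E_g\sup_{h'\in\mathcal H}\frac1n\sum_{i=1}^ng_i^\top h'(x_i),\qquad
G_n=\mathbb E\hat G_n,\qquad
\gamma=G_n(\mathcal H)+\sqrt{k/n}.
$$

In this notation, the leading pre-training term of Zhao et al. is $(k/\tilde\nu)\,\gamma\log n$.

Define the minimax transfer error

$$
\mathfrak M=\sup_{\mathcal X,\mathcal H}\ \inf_{\text{learner}}\ \sup_{P,h,\alpha}\ \mathbb E\,d(\hat h).
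$$

The inner supremum is over instances satisfying Assumptions 3.1 and 3.3 with $G_n(\mathcal H)\le\Gamma/\sqrt n$. Learners may be randomized. We write $\mathfrak M_{\rm proper}$ when they must output $\hat h\in\mathcal H$, and $\mathfrak M_{\rm all}$ when they may output any $\hat h:\mathcal X\to\mathbb R^r$.

## 4 MAIN RESULTS

Section 4.1 states the minimax rates. Sections 4.2 and 4.3 give the four bounds that imply them, and Section 4.4 explains the improper learner.

### 4.1 Main Theorem

The lower bounds hold in the range

$$
r\ge2,\qquad k\ge2r,\qquad 0<\mu\le\frac1{8r}. \tag{1}
$$

This reaches the largest possible diversity up to a factor of eight. Below, $C_0\ge1$ is a universal constant.

**Theorem 4.1.** *Assume (1), $n\ge2$ and $\Gamma\ge C_0\sqrt k$. Then*

$$
\mathfrak M_{\rm proper}\asymp\min\Big\{1,\frac{\Gamma}{\mu\sqrt n}\Big\},
$$

$$
\min\Big\{1,\frac{\Gamma}{\sqrt{\mu n}}\Big\}\ \lesssim\ \mathfrak M_{\rm all}\ \lesssim\ \frac{\Gamma\sqrt{\log k}}{\sqrt{\mu n}}+\frac{k\log n}{\mu n}.
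$$

The condition on $\Gamma$ says that the encoder costs more to learn than the last layer, which is the regime emphasized by Zhao et al. The final term is at most $(\Gamma/\sqrt{\mu n})^2\log n$. It is therefore absorbed once $\Gamma/\sqrt{\mu n}\le1/\log n$.

For example, at $n\asymp\Gamma^2/\mu^2$ every proper learner has constant worst-case error. The improper learner has error $\widetilde O(\sqrt\mu)$.

These rates are worst-case over classes of a given Gaussian complexity, and the hard classes depend on $n$. Particular classes, such as parametric ones, can have faster rates.

### 4.2 Proper Pre-training

**Theorem 4.2.** *Assume (1), $n\ge1$ and $\Gamma\ge C_0$. There are a distribution $P$ and a finite class $\mathcal H$ with $G_n(\mathcal H)\le\Gamma/\sqrt n$ such that the following holds. For every proper learner, there are $h,\alpha,w$ satisfying Assumptions 3.1 and 3.3 for which, with probability at least $1/4$,*

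$$
\inf_{\phi:\mathbb R^r\to\mathbb R}\mathcal R_w(\phi\circ\hat h)\gtrsim\min\Big\{1,\frac{\Gamma}{\mu\sqrt n}\Big\}.
$$

The theorem covers every training objective over $\mathcal H$, including cross-entropy with the log-determinant regularizer proposed by Zhao et al.

The construction has two features. Each encoder stores one of them exactly, at unit scale. It stores the other at scale $\sqrt\mu$ and erases it on an $\epsilon$-fraction of the inputs. The last layer compensates for the scales.

We use $\exp(\Theta(n\mu\epsilon))$ possible erasure patterns, so the data cannot reveal which feature is damaged. Because the damage occurs at small scale, all these patterns add only $O(\mu\epsilon)$ to the Gaussian complexity. A proper learner must guess which feature to keep, and a wrong guess costs $\Omega(\epsilon)$.

The matching upper bound is the rate of Zhao et al. We prove it in our normalization, with a universal constant and no logarithm.

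**Proposition 4.3.** *Under Assumptions 3.1 and 3.3, cross-entropy ERM over a suitable net returns $\hat h\in\mathcal H$ with $\mathbb E\,d(\hat h)\lesssim\gamma/\mu$.*

### 4.3 Improper Pre-training

Let $\kappa_w=\max\{1,\sqrt{w^\top A^{-1}w}\}$. This is small when the classes cover the direction $w$ well, and it is always at most $\mu^{-1/2}$.

**Theorem 4.4.** *For every $\mathcal H$ and $n\ge2$, there is a learner that uses only $\mathcal H$, $k$ and the pre-training sample, and outputs $\hat h:\mathcal X\to\mathbb R^r$ with the following guarantee. Under Assumptions 3.1 and 3.3,*

$$
\mathbb E\sup_{\|w\|\le1}\frac{d_w(\hat h)}{\kappa_w\gamma\sqrt{\log k}+\kappa_w^2\,k\log(n)/n}\lesssim1 .
$$

*In particular,*

$$
\mathbb E\,d(\hat h)\lesssim\gamma\sqrt{\frac{\log k}{\mu}}+\frac{k\log n}{\mu n}.
$$

The square root cannot be improved by fine-tuning or by a much wider encoder.

**Theorem 4.5.** *Assume (1), $\Gamma\ge1$, $n\ge1$ and $m\ge0$. There are $P$, a class $\mathcal H$ with $G_j(\mathcal H)\le\Gamma/\sqrt j$ for all $j$, a layer $\alpha$ satisfying Assumption 3.3, and a task $w$ such that the following holds. Suppose an algorithm sees $n$ pre-training examples and $m$ downstream examples, and outputs any $\hat h:\mathcal X\to\mathbb R^R$ with $1\le R\le\Gamma^2$. Then for some $h\in\mathcal H$, with probability at least $1/2$,*

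$$
d_w(\hat h)\gtrsim\min\Big\{1,\frac{\Gamma}{\sqrt{\mu n+m}}\Big\}.
$$

The case $R=1$ covers every method of producing a downstream predictor. Theorem 4.1 follows from Theorem 4.2, Proposition 4.3, Theorem 4.4, and Theorem 4.5 with $m=0$ and $R=r$.

Since our encoder has only $r$ coordinates, downstream learning remains cheap.

**Corollary 4.6.** *Given $m\ge2$ downstream examples, one can fit a linear predictor on the encoder of Theorem 4.4, with its logit clipped to $[-1,1]$, such that*

$$
\mathbb E\,\mathcal R_w(\hat f)\lesssim\gamma\sqrt{\frac{\log k}{\mu}}+\frac{k\log n}{\mu n}+\frac{r\log m}{m}.
$$

### 4.4 Where Does the Square Root Come From?

For $u\in[-1,1]^k$, let $\rho[u]=k\,\mathrm{softmax}(u)\in[e^{-2},e^2]^k$. Write $\rho(x)$ for its value at the true logits. Define the contrast $c^w_s=(\alpha_s-\bar\alpha)^\top A^{-1}w$. Direct calculation gives

$$
\langle c^w,\log\rho(x)\rangle=w^\top h(x),\qquad \|c^w\|_{\rm av}^2=w^\top A^{-1}w. \tag{2}
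$$

The usual argument estimates all of $\log\rho$ with squared error $\gamma$ and applies (2). This costs $\gamma/\mu$.

If we knew $c^w$, we could instead treat (2) as a scalar regression with noise variance of order $1/\mu$. A net of radius $\epsilon$ has log-size about $n\gamma^2/\epsilon^2$. The error would then be $\epsilon^2+\gamma^2/(\mu\epsilon^2)$, whose minimum is of order $\gamma/\sqrt\mu$.

There are three obstacles:

1. The labels are unbiased for $\rho$, not for $\log\rho$.
2. One encoder must solve all these regressions at once, without knowing which contrasts are relevant.
3. The encoder must have dimension $r$.

The next lemma handles the second obstacle. It lets each expert make a claim about just one contrast, and it fits every nearly true claim however many false ones there are. Appendix A.3 uses it again for the first obstacle, and then reduces the dimension. Gradients are taken with respect to $\langle\cdot,\cdot\rangle$.

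**Lemma 4.7.** *Let $(x_t,Z_t)_{t\le n_0}$ be i.i.d. with $Z_t\in\mathbb R^k$. Let $K$ be a compact convex set containing every value of $\bar Z(x)=\mathbb E[Z\mid x]$. Let $F_T(x,\cdot)$ be a finite family of nonnegative, convex, differentiable functions, with weights $\pi_T>0$ of total at most one. Suppose $B\ge1$ satisfies, for all $a\in\mathbb R^k$ and $v\in K$,*

$$
\mathbb E[\langle a,Z-v\rangle^2\mid x]\le B\|a\|_{\rm av}^2,\qquad
\|\nabla F_T(x,v)\|_{\rm av}^2\le B\min\{1,F_T(x,v)\}.
$$

*Put $\Phi_T(v)=\mathbb E_xF_T(x,v(x))$. There are an estimator $\hat v:\mathcal X\to K$ and a random variable $\zeta\ge0$ with $\mathbb E\zeta\le2$ such that, simultaneously for all $T$,*

$$
\Phi_T(\hat v)\le2\Phi_T(\bar Z)+\frac{16B^2}{n_0}\Big(2\log\frac1{\pi_T}+\zeta\Big).
$$

*Proof.* Set $\lambda=1/(8B^2)$ and $W_{T,0}=1$. At step $t$, define for every $x$

$$
v_t(x)\in\arg\min_{v\in K}\sum_T\pi_TW_{T,t-1}F_T(x,v).
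$$

With $a_T=\nabla F_T(x_t,v_t(x_t))$, put

$$
X_T=\lambda\langle a_T,v_t(x_t)-Z_t\rangle,\qquad V_T=\lambda^2B\|a_T\|_{\rm av}^2,\qquad M_T=1+X_T+X_T^2-V_T,
$$

and update $W_{T,t}=W_{T,t-1}M_T$. We have $V_T\le\frac\lambda8\min\{1,F_T(x_t,v_t(x_t))\}$, so $M_T\ge1/2$.

Condition on the past and on $x_t$. Since $\bar Z(x_t)\in K$, first-order optimality gives $\sum_T\pi_TW_{T,t-1}\mathbb EX_T\le0$. Also $\mathbb EX_T^2\le V_T$. Hence $\sum_T\pi_TW_{T,t}$ is a supermartingale, and its final value $Y$ has mean at most one.

Next, $(1+X+X^2)(1-X+X^2)\ge1$ and $1+X+X^2\ge3/4$ for all real $X$. Therefore

$$
M_T^{-1}\le1-X_T+X_T^2+3V_T .
$$

Now condition only on the past. Convexity gives $\mathbb EX_T\ge\lambda(\Phi_T(v_t)-\Phi_T(\bar Z))$, and $4\mathbb EV_T\le\frac\lambda2\Phi_T(v_t)$. So

$$
\mathbb EM_T^{-1}\le e^{-s_{T,t}},\qquad\text{where } s_{T,t}=\lambda\big(\tfrac12\Phi_T(v_t)-\Phi_T(\bar Z)\big).
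$$

It follows that $Y'=\sum_T\pi_T\exp(\sum_ts_{T,t})/W_{T,n_0}$ also has mean at most one.

For every $T$ we have $\pi_T^2\exp(\sum_ts_{T,t})\le YY'$. Thus $\sum_ts_{T,t}\le2\log(1/\pi_T)+Y+Y'$. Take $\zeta=Y+Y'$ and $\hat v=\frac1{n_0}\sum_tv_t$, and apply Jensen's inequality. ∎

## 5 CONCLUSION AND FUTURE WORK

The inverse-diversity rate is optimal for pre-training within a given encoder class. Leaving the class reduces the dependence to a square root, which is optimal for all methods up to logarithms.

**Future work.** First, we do not know whether the factor $\sqrt{\log k}$ is necessary. Second, our learner enumerates nets, and it would be useful to attain its rate with few calls to an ERM oracle. Finally, the class in Theorem 4.2 is not convex. It remains to identify the classes for which a proper learner attains the faster rate.

## A TECHNICAL PROOFS

### A.1 Proofs of the Lower Bounds

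**Two last layers.** Assume (1) and put $\theta=4\sqrt\mu\le1$. Partition the classes into $S_0,S_1,S_2$, with $k\in S_0$ and $|S_1|=|S_2|=\lfloor k/4\rfloor=pk$. Then $1/7\le p\le1/4$ and $k_0:=|S_0|\ge k/2\ge r$.

For $a\in\{1,2\}$, write $a'=3-a$ and define

$$
\alpha^a_s=
\begin{cases}
\theta\,\mathbf e_a,&s\in S_a,\\
\mathbf e_{a'},&s\in S_{a'},\\
2\sqrt\mu\sum_{l=1}^{r-2}\cos\big(\pi l(i-\tfrac12)/k_0\big)\,\mathbf e_{l+2},&s\text{ the }i\text{-th element of }S_0 .
\end{cases}
$$

These vectors have norm at most one. The cosine sequences are orthogonal, sum to zero, and have squared norm $k_0/2$. So $A$ is block diagonal, and its block on coordinates $3,\dots,r$ is $(2\mu k_0/k)I\succeq\mu I$.

Under a uniform class, the covariance matrix of $(\mathbf 1_{S_1},\mathbf 1_{S_2})$ has least eigenvalue $p(1-2p)\ge1/14$. The first block of $A$ is therefore at least $(\theta^2/14)I\succeq\mu I$, and Assumption 3.3 holds. Testing the direction $\mathbf e_a$ also gives $\tilde\nu\le\theta^2pk\le4k\mu$.

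Let $Q_a(u)$ be the label distribution with logits $u\mathbf 1_{S_a}$.

**Proof of Theorem 4.2.** Let $\epsilon=c_0\min\{1,\Gamma/(\mu\sqrt n)\}$, where $c_0\le1/2$ is a small universal constant.

*Construction.* The law $Q_a(u)$ is uniform on $S_a$ and uniform on its complement. It gives $S_a$ the mass $q(u)=pe^u/(pe^u+1-p)$. On $[0,1]$ this function is increasing and below $1/2$, hence convex. There is therefore $t\in[1-\epsilon,1]$ such that

$$
Q_a(t\theta)=(1-\epsilon)Q_a(\theta)+\epsilon Q_a(0),\qquad a=1,2. \tag{3}
$$

Put $N=\lceil4e^{32n\mu\epsilon}\rceil$. The input is $x=(z,\xi_1,\dots,\xi_N)$, with independent coordinates. Here $z$ is uniform on $\{0,1,2\}$ and $\xi_j\sim\mathrm{Ber}(\epsilon)$. The class $\mathcal H$ consists of

$$
h^{a,j}(x)=t\,\mathbf 1\{z=a\}\,\mathbf e_a+\theta(1-\xi_j)\mathbf 1\{z=a'\}\,\mathbf e_{a'},\qquad a\in\{1,2\},\ j\le N.
$$

Call $a$ the *type* of this encoder. Instance $(a,j)$ has encoder $h^{a,j}$, layer $\alpha^a$ and task $w=\mathbf e_a$.

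*Gaussian complexity.* Bounding the two active coordinates separately gives

$$
nG_n(\mathcal H)\le\sum_{a=1}^2\mathbb E\Big[\Big|\sum_ig_{ia}\mathbf 1\{z_i=a\}\Big|+\theta\max_{j\le N}\Big|\sum_ig_{ia}\xi_{ij}\mathbf 1\{z_i=a\}\Big|\Big].
$$

Let $B_j=\sum_i\xi_{ij}$. Since $\mathbb Ee^{B_j}\le e^{2n\epsilon}$, we have $\mathbb E\max_jB_j\le\log N+2n\epsilon$. The Gaussian maximal inequality now gives

$$
nG_n(\mathcal H)\le2\sqrt n+2\theta\sqrt{2\log(2N)\,(\log N+2n\epsilon)}\lesssim\sqrt n+n\mu\epsilon .
$$

In the last step we used that both $\log(2N)$ and $\mu(\log N+2n\epsilon)$ are $O(1+n\mu\epsilon)$. Hence $G_n(\mathcal H)\le\Gamma/\sqrt n$ when $c_0$ is small and $C_0$ is large.

*The type cannot be detected.* Define a reference law $\mathbb Q$ with the same input distribution. Its label is uniform when $z=0$, and has law $Q_z(t\theta)$ otherwise. Under $\mathbb Q$, the bits $\xi_j$ are independent of $(z,y)$.

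Fix $a$, and let $L_j$ be the one-sample likelihood ratio of instance $(a,j)$ to $\mathbb Q$. It equals one unless $z=a'$, in which case

$$
L_j=\frac{Q_{a'}(\theta(1-\xi_j))(y)}{Q_{a'}(t\theta)(y)}\in[e^{-\theta},e^\theta].
$$

Given $(z,y)$, the $L_j$ are independent, and by (3) they have mean exactly one. Therefore

$$
\mathbb E_{\mathbb Q}L_jL_l=1\quad(j\ne l),\qquad
\mathbb E_{\mathbb Q}L_j^2\le1+\tfrac\epsilon3(e^\theta-e^{-\theta})^2\le1+32\mu\epsilon .
$$

Let $\mathbb P_a$ be the law of the whole sample when $j$ is drawn uniformly. Then

$$
\chi^2(\mathbb P_a\,\|\,\mathbb Q^{\otimes n})\le e^{32n\mu\epsilon}/N\le1/4 .
$$

Each $\mathbb P_a$ is thus within total variation $1/4$ of $\mathbb Q^{\otimes n}$, so $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le1/2$. On some instance $(a,j)$, the learner therefore outputs an encoder of type $a'$ with probability at least $1/4$.

*Cost of the wrong type.* Any $h^{a',l}$ vanishes on both $\{z=0\}$ and $\{z=a,\ \xi_l=1\}$. These events have probabilities $1/3$ and $\epsilon/3$. The true downstream label probabilities on them are $1/2$ and $\sigma(t)$. A predictor built on $h^{a',l}$ assigns the same probability $\hat q$ on both. By Pinsker's inequality, its excess risk is at least

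$$
\tfrac23(\hat q-\tfrac12)^2+\tfrac{2\epsilon}3(\hat q-\sigma(t))^2\ge\tfrac\epsilon3\big(\sigma(t)-\tfrac12\big)^2\gtrsim\epsilon,
$$

because $t\ge1/2$. ∎

**Proof of Theorem 4.5.** Put $M=\mu n+m$. For a small universal $c_0$, let

$$
\delta^2=c_0\min\{1,\Gamma/\sqrt M\},\qquad N=\lfloor e^{\Gamma^2/(2\delta^2)}\rfloor .
$$

Then $\log N\ge\Gamma^2/(4\delta^2)\ge\Gamma^2/(4c_0)$. Let $x$ be uniform on $\{\pm1\}^N$, and take

$$
\mathcal H=\{x\mapsto\delta x_l\mathbf e_1:l\le N\},\qquad\alpha=\alpha^1,\qquad w=\mathbf e_1 .
$$

For all $j$, we have $G_j(\mathcal H)\le\delta\sqrt{2\log(N)/j}\le\Gamma/\sqrt j$.

Draw the index $J$ of the true encoder uniformly. The log-partition function of $Q_1(u)$ has second derivative at most $1/4$, so $\mathrm{KL}(Q_1(u)\|Q_1(0))\le u^2/8$. The same bound holds for a binary label with logit $u$. Comparing with uniform labels gives

$$
I(J;\text{data})\le(n\theta^2+m)\delta^2/8\le2M\delta^2\le8c_0^2\log N .
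$$

Let $\mathcal L$ be the set of indices $l$ for which some $b$ satisfies $P(\operatorname{sign}(b^\top\hat h)\ne x_l)<1/8$. The classifiers witnessing two different indices disagree with probability above $1/4$. They belong to a class of VC dimension at most $R$. Any such separated family has size at most $e^{CR}$, with $C$ universal (Haussler, 1995).

An independent copy of $J$ therefore lies in $\mathcal L$ with probability at most $e^{CR}/N$. Data processing for KL divergence gives

$$
\Pr(J\in\mathcal L)\le\frac{I(J;\text{data})+\log2}{\log N-CR}\le\frac12
$$

when $c_0$ is small, since $1\le R\le\Gamma^2$.

If $J\notin\mathcal L$, every linear predictor has the wrong sign on a set of mass at least $1/8$. There its pointwise excess risk is at least $2(\sigma(\delta)-1/2)^2\gtrsim\delta^2$. Averaging over $J$ gives the required $h$. ∎

### A.2 Nets and the Proof of Proposition 4.3

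Both upper bounds are trivial when $n<4k$, since $d\le1/8$. Assume $n\ge4k$, and split the sample into blocks $0,1,2,3$ of size $n_0=\lfloor n/4\rfloor$. Each step is applied conditionally on the earlier blocks.

Several steps produce a nonnegative random variable whose mean is bounded by a universal constant. We write $\zeta$ for the sum of these variables, so $\mathbb E\zeta\lesssim1$. Computing $\hat G_{n_0}$ on block 0, put

$$
\hat\gamma=\hat G_{n_0}(\mathcal H)+\sqrt{k/n_0},\qquad
\Lambda=\hat\gamma+\zeta\sqrt{k/n},\qquad
\Xi=\Lambda/\hat\gamma\in[1,1+\zeta].
$$

The learners use $\hat\gamma$, while $\Lambda$ and $\Xi$ appear only in the analysis. By Jensen's inequality, $jG_j$ is nondecreasing in $j$. Hence

$$
\mathbb E\Lambda\lesssim\gamma,\qquad\mathbb E\,\Xi\lesssim1. \tag{4}
$$

Let $\mathcal G=\{w^\top h':\|w\|\le1,\ h'\in\mathcal H\}$. A *logit map* is a map $x\mapsto(w_s^\top h'(x))_{s\le k}$ with $h'\in\mathcal H$ and all $\|w_s\|\le1$.

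**Lemma A.1.** *From block 0 one can construct, for all $\epsilon>0$, a set $\mathcal G_\epsilon\subset\mathcal G$ and a set $\mathcal U_\epsilon$ of logit maps, each of log-size $O(n\hat\gamma^2/\epsilon^2)$, with the following properties.*

*(a) Every $f\in\mathcal G$ has some $f'\in\mathcal G_\epsilon$ with $\mathbb E_x(f-f')^2\lesssim\epsilon^2+\Lambda$.*

*(b) Some $u\in\mathcal U_\epsilon$ satisfies $\mathbb E_x(\rho[u]_s-\rho_s)^2\lesssim\epsilon^2+\Lambda$ for every class $s$.*

*Proof.* Let $\|\cdot\|_0$ be the empirical $L_2$ norm on block 0. By Sudakov minoration (Wainwright, 2019, Theorem 5.30), a class with empirical Gaussian complexity $\hat G$ contains an $\epsilon$-net of log-size $O(n_0\hat G^2/\epsilon^2)$ in this norm.

Take such a net of $\mathcal H$. For each member $h'$, the class $\{w^\top h':\|w\|\le1\}$ has complexity at most $n_0^{-1/2}$, so it has a net of log-size $O(1/\epsilon^2)$. Let $\mathcal G_\epsilon$ be the union of these nets. Let $\mathcal U_\epsilon$ consist of all $k$-tuples taken from a single one of them. The size bounds follow. Every $f\in\mathcal G$ is approximated within $2\epsilon$ in $\|\cdot\|_0$, and so is every logit map, in all coordinates at once.

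It remains to pass to $L_2(P)$. We have

$$
\sum_i\big(w^\top h'(x_i)-w'^\top h''(x_i)\big)^2\le2\sum_i\|h'(x_i)-h''(x_i)\|^2+2n_0\|w-w'\|^2 .
$$

The Sudakov–Fernique inequality therefore gives $\hat G_{n_0}(\mathcal G)\le\sqrt2(\hat G_{n_0}(\mathcal H)+\sqrt{r/n_0})\le\sqrt2\hat\gamma$. By contraction, the class $\{(f-f')^2:f,f'\in\mathcal G\}$ has empirical Rademacher complexity $O(\hat\gamma)$. The standard deviation bound (Mohri et al., 2018, Theorem 3.3) shows that, with probability at least $1-2e^{-s}$,

$$
\sup_{f,f'\in\mathcal G}\big(\mathbb E_x(f-f')^2-\|f-f'\|_0^2\big)\lesssim\hat\gamma+\sqrt{s/n}.
$$

Integrating the tail, this supremum is $O(\hat\gamma+\zeta/\sqrt n)=O(\Lambda)$. This proves (a). Part (b) follows because, for $u,u'\in[-1,1]^k$,

$$
|\rho[u]_s-\rho[u']_s|\lesssim|u_s-u'_s|+\|u-u'\|_{\rm av}.\qquad∎
$$

**Proof of Proposition 4.3.** Take $\epsilon^2=\hat\gamma$. Let $\hat u$ minimize the cross-entropy on block 1 over $\mathcal U_\epsilon$, and output its encoder $\hat h\in\mathcal H$.

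Put $D(u)=\mathbb E_x\|\log\rho[u]-\log\rho\|_{\rm av}^2$. The excess loss $L=\log\rho_y-\log\rho[u]_y$ satisfies $|L|\le4$ and $\mathbb Ee^{-L}=1$. Hence

$$
\mathbb EL=\mathbb E(e^{-L}-1+L)\asymp\mathbb EL^2\asymp D(u).
$$

Bernstein's inequality, a union bound and Lemma A.1(b) give

$$
D(\hat u)\lesssim\min_{u\in\mathcal U_\epsilon}D(u)+\frac{\log|\mathcal U_\epsilon|+\zeta}{n}\lesssim\Lambda .
$$

Since $c^w$ is a contrast, $\langle c^w,\log\rho[\hat u]\rangle=\langle c^w,\hat u\rangle$ is linear in $\hat h$. By (2), its mean squared distance from $w^\top h$ is at most $D(\hat u)/\mu$. A logit error $t$ costs at most $t^2/8$ in excess risk, so (4) completes the proof. ∎

### A.3 Proofs of Theorem 4.4 and Corollary 4.6

**Step 1: a pilot that is accurate on every set of classes.** We construct $\hat\rho:\mathcal X\to[e^{-2},e^2]^k$ whose errors $\eta_s=\mathbb E_x(\hat\rho_s-\rho_s)^2$ satisfy

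$$
\|\eta\|_{\rm av}\lesssim\Lambda\sqrt{\log k}. \tag{5}
$$

Bounding only the average of the $\eta_s$ would not suffice, since $c^w$ may be concentrated on few classes.

Apply Lemma 4.7 to block 1, with $Z_s=k\mathbf 1\{y=s\}$ and $K=[e^{-2},e^2]^k$. Then $\bar Z=\rho$. For $1\le j\le k$, put $\epsilon_j^2=\hat\gamma\sqrt{k/j}$. There is one expert for each set $S$ of $j$ classes and each $u\in\mathcal U_{\epsilon_j}$:

$$
F_{S,u}(x,v)=\frac1k\sum_{s\in S}\big(v_s-\rho[u(x)]_s\big)^2,\qquad
\pi_{S,u}^{-1}=2^j\binom kj|\mathcal U_{\epsilon_j}| .
$$

We have $\mathbb E[\langle a,Z\rangle^2\mid x]=\mathbb E[a_y^2\mid x]\le e^2\|a\|_{\rm av}^2$, and $\|\nabla F\|_{\rm av}^2=4F\le4e^4$ on $K$. So the hypotheses hold with a universal $B$. Since $k\le n\hat\gamma$,

$$
\log\pi_{S,u}^{-1}\lesssim j\log(2ek/j)+n\hat\gamma\sqrt{j/k}\lesssim n\hat\gamma\sqrt{j/k}.
$$

Let $\hat\rho$ be the output, and compare it with the $u$ from Lemma A.1(b). For every $S$ of size $j$, the triangle inequality gives

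$$
\frac1k\sum_{s\in S}\eta_s\lesssim\frac jk(\epsilon_j^2+\Lambda)+\hat\gamma\sqrt{\frac jk}+\frac\zeta n\lesssim\Lambda\sqrt{\frac jk}.
$$

The $j$-th largest entry of $\eta$ is thus $O(\Lambda\sqrt{k/j})$. Therefore $\|\eta\|_{\rm av}^2\lesssim\Lambda^2\sum_{j\le k}1/j$, which proves (5).

**Step 2: fitting all true contrasts.** On block 2, use the response

$$
Z_s=\log\hat\rho_s(x)+\frac{k\mathbf 1\{y=s\}}{\hat\rho_s(x)}-1 .
$$

Its conditional mean is $\bar Z=\log\rho+\beta$, where

$$
0\le\beta_s=\frac{\rho_s}{\hat\rho_s}-1-\log\frac{\rho_s}{\hat\rho_s}\lesssim(\rho_s-\hat\rho_s)^2 .
$$

In particular, $\bar Z\in K:=[-60,60]^k$. Let $\mathcal C$ be the set of contrasts with $\|c\|_{\rm av}\le1$. By (5) and Cauchy–Schwarz,

$$
\mathbb E_x|\langle c,\beta\rangle|\le\langle|c|,\mathbb E_x\beta\rangle\lesssim\Lambda\sqrt{\log k}\qquad(c\in\mathcal C). \tag{6}
$$

This controls the bias only in $L_1$, so we use the Huber loss

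$$
H_\tau(t)=\begin{cases}t^2/2,&|t|\le\tau,\\ \tau|t|-\tau^2/2,&|t|>\tau.\end{cases}
$$

It is convex and satisfies

$$
H_\tau(t)\le\min\{t^2/2,\tau|t|\},\qquad
(H_\tau')^2\le\min\{\tau^2,2H_\tau\},\qquad
H_\tau(t+t')\le2H_\tau(t)+2H_\tau(t'). \tag{7}
$$

Let $\mathcal T$ be the set of powers of two in $[1/(2\sqrt n),1]$. Let $\mathcal C'\subset\mathcal C$ be a $1/n$-net of size at most $(3n)^k$. The experts are the triples $(\tau,c,f)$ with $\tau\in\mathcal T$, $c\in\mathcal C'$ and $f\in\mathcal G_{\epsilon_\tau}$, where $\epsilon_\tau^2=\hat\gamma/\tau$. Set

$$
F_{\tau,c,f}(x,v)=H_\tau\big(\langle c,v\rangle-\tau f(x)\big),\qquad
\pi_{\tau,c,f}^{-1}=|\mathcal T|\,|\mathcal C'|\,|\mathcal G_{\epsilon_\tau}| .
$$

Then $\log\pi_{\tau,c,f}^{-1}\lesssim n\tau\hat\gamma+k\log n$. The gradient condition of Lemma 4.7 follows from (7). The second-moment condition follows from

$$
\langle a,Z-v\rangle=a_y/\hat\rho_y+\langle a,\log\hat\rho-\mathbf 1-v\rangle .
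$$

Again $B$ is universal. Let $\hat v$ be the output of the lemma, and put

$$
\omega_\tau=\tau\hat\gamma\sqrt{\log k}+\frac{k\log n}{n}.
$$

Note that $\zeta/n\lesssim\tau\Lambda\lesssim\Xi\omega_\tau$ for all $\tau\in\mathcal T$. We claim that, simultaneously for all $\tau\in\mathcal T$, $c\in\mathcal C$ and $f\in\mathcal G$,

$$
\langle c,\log\rho\rangle\equiv\tau f\quad\Longrightarrow\quad
\mathbb E_xH_\tau\big(\langle c,\hat v\rangle-\tau f\big)\lesssim\Xi\omega_\tau . \tag{8}
$$

To prove this, choose $c'\in\mathcal C'$ within $1/n$ of $c$, and choose $f'\in\mathcal G_{\epsilon_\tau}$ by Lemma A.1(a). Then

$$
\langle c',\bar Z\rangle-\tau f'=\langle c,\beta\rangle+\langle c'-c,\bar Z\rangle+\tau(f-f').
$$

By (6) and (7), the three terms have expected Huber losses of order at most

$$
\tau\Lambda\sqrt{\log k},\qquad 1/n,\qquad \tau^2(\epsilon_\tau^2+\Lambda)\lesssim\tau\Lambda,
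$$

respectively. Hence $\Phi_{\tau,c',f'}(\bar Z)\lesssim\Xi\omega_\tau$. Lemma 4.7 gives the same bound for $\Phi_{\tau,c',f'}(\hat v)$. Since $\hat v$ takes values in $K$, replacing $(c',f')$ by $(c,f)$ costs only the last two terms again. This proves (8).

**Step 3: reduction to $r$ coordinates.** Put $\Psi_\tau(c)=\mathbb E_xH_\tau(\langle c,\hat v(x)\rangle)$, and let $\hat\Psi_\tau(c)$ be its empirical version on block 3. For $c\in\mathcal C$, the summands lie in $[0,60]$ and are $60$-Lipschitz in $c$. Bernstein's inequality and a union bound over $\mathcal T\times\mathcal C'$ give, for all $\tau\in\mathcal T$ and $c\in\mathcal C$,

$$
|\hat\Psi_\tau(c)-\Psi_\tau(c)|\le\tfrac12\Psi_\tau(c)+O\Big(\frac{k\log n+\zeta}{n}\Big)\le\tfrac12\Psi_\tau(c)+O(\Xi\omega_\tau). \tag{9}
$$

Among the $r$-dimensional spaces $\mathcal V$ of contrasts, choose $\hat{\mathcal V}$ to minimize

$$
J(\mathcal V)=\max_{\tau\in\mathcal T}\ \max_{c\in\mathcal C,\ c\perp\mathcal V}\ \hat\Psi_\tau(c)/\omega_\tau .
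$$

The learner outputs

$$
\hat h(x)=\big(\langle q_1,\hat v(x)\rangle,\dots,\langle q_r,\hat v(x)\rangle\big),
$$

where $q_1,\dots,q_r$ is an orthonormal basis of $\hat{\mathcal V}$.

Consider the $r$-dimensional space $\mathcal V^*=\{((\alpha_s-\bar\alpha)^\top z)_{s\le k}:z\in\mathbb R^r\}$. Every contrast $c\perp\mathcal V^*$ has $\langle c,\log\rho\rangle\equiv0$. Applying (8) with $f=0$, and then (9), shows that $J(\hat{\mathcal V})\le J(\mathcal V^*)\lesssim\Xi$. Another application of (9) yields

$$
\Psi_\tau(c)\lesssim\Xi\omega_\tau\qquad(\tau\in\mathcal T,\ c\in\mathcal C,\ c\perp\hat{\mathcal V}). \tag{10}
$$

**Step 4: transfer.** Fix $w$. If $\kappa_w>\sqrt n$, the ratio in Theorem 4.4 is $O(1)$ because $d_w\le1/8$. Otherwise, choose $\tau\in\mathcal T$ with $1/(2\kappa_w)<\tau\le1/\kappa_w$.

By (2), the contrast $c=\tau c^w$ belongs to $\mathcal C$ and satisfies the premise of (8) with $f=w^\top h$. Write $c=c_\parallel+c_\perp$, with $c_\parallel\in\hat{\mathcal V}$ and $c_\perp\perp\hat{\mathcal V}$. Then $c_\perp\in\mathcal C$, and $\langle c_\parallel,\hat v\rangle/\tau=b^\top\hat h$ for some $b\in\mathbb R^r$.

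A logit error $t$ has pointwise excess risk at most $\min\{t^2/8,|t|\}\le2H_1(t)$. Also $H_1(t/\tau)=H_\tau(t)/\tau^2$. Using (7), (8) and (10), we obtain

$$
\begin{aligned}
d_w(\hat h)&\le\frac2{\tau^2}\,\mathbb E_xH_\tau\big(\langle c_\parallel,\hat v\rangle-\tau w^\top h\big)\\
&\le\frac4{\tau^2}\Big[\mathbb E_xH_\tau\big(\langle c,\hat v\rangle-\tau w^\top h\big)+\Psi_\tau(c_\perp)\Big]\\
&\lesssim\frac{\Xi\omega_\tau}{\tau^2}\ \lesssim\ \kappa_w\Lambda\sqrt{\log k}+\Xi\,\kappa_w^2\,\frac{k\log n}{n}.
\end{aligned}
$$

This holds for all $w$ at once. The supremum in Theorem 4.4 is therefore $O(\Lambda/\gamma+\Xi)$, and its expectation is $O(1)$ by (4). ∎

**Proof of Corollary 4.6.** Condition on $\hat h$. Fit the downstream labels by least squares over the functions $\sigma(\operatorname{clip}(b^\top\hat h))$, $b\in\mathbb R^r$. This class is a monotone transform of a vector space of dimension at most $r$, so its pseudo-dimension is at most $r$.

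For labels and functions in $[0,1]$, least squares over such a class has expected squared error at most twice the best error in the class, plus $O(r\log(m)/m)$ (Györfi et al., 2002, Theorem 11.5).

The true logit lies in $[-1,1]$, so clipping does not increase $\mathcal R_w$. For logits in this interval, $\mathcal R_w(f)\asymp\mathbb E_x(\sigma(f)-\sigma(w^\top h))^2$. Hence

$$
\mathbb E[\mathcal R_w(\hat f)\mid\hat h]\lesssim d_w(\hat h)+\frac{r\log m}{m},
$$

and Theorem 4.4 completes the proof. ∎
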